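# A short proof of the mixture theorem for constrained continuous-time Markov decision processes on a finite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a nonhomogeneous continuous-time Markov decision process with Borel state and action spaces, a fixed initial distribution, a finite horizon and $N$ constraints. Under drift, growth, continuity and compactness conditions, Guo, Huang and Zhang proved that the set of performance vectors is compact and convex, that its extreme points come from deterministic Markov policies, and that a feasible problem is solved by a mixture of $N+1$ such policies. We give a short self-contained proof under a subset of their conditions. It shows more: every performance vector comes from a single deterministic Markov policy, so a feasible problem has a deterministic Markov optimal policy. The proof uses neither dynamic programming nor induction on $N$.

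**Keywords.** Continuous-time Markov decision process, constraints, finite horizon, deterministic Markov policy, occupation measure, extreme point.

**Mathematics Subject Classification.** 90C40, 60J27

## 1 Introduction

This paper concerns the control of a continuous-time Markov decision process (CTMDP) over a finite horizon, where one expected total reward is maximized and $N$ expected total costs must stay below given levels.

For Borel models with unbounded rates, Guo, Huang and Zhang [9, Theorem 5.2] showed, under drift, growth, continuity and compactness conditions, that a feasible problem is solved by a mixture of $N+1$ deterministic Markov policies. Their proof identifies the extreme performance vectors by induction on $N$. Each step uses a supporting hyperplane, a solution of the optimality equation, and a new model with restricted action sets. The passage to $N+1$ policies then follows an argument from [10]. Existence and duality for the piecewise deterministic version of the problem are studied in [11].

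We prove the theorem of [9] under part of its hypotheses (Assumption 3.1), and find that mixing is unnecessary. There are two steps.

1. We write the forward equation as $\bar\mu=\alpha+\mu R$, where $R$ is a nonnegative kernel with mass less than one at every point. A geometric series then shows that its finite nonnegative solutions are exactly the suitably weighted occupation measures.
2. We take an extreme point among the solutions with a prescribed performance vector. Any randomization in a term of its series can be perturbed, with a polynomial in time as amplitude. Polynomials of degree at most $N+1$ have $N+2$ coefficients, so some nonzero perturbation preserves all $N+1$ criteria. Hence the extreme point does not randomize.

Both steps have precedents. The first combines Feller's integral form of the forward equation [8] with fictitious jumps, as in uniformization [19] and Poisson-related strategies [15]. The dimension count in the second is the device of Lindenstrauss's proof of Lyapunov's convexity theorem [13]. In discrete time, extreme occupation measures were shown to be deterministic in [7, 17], and the sufficiency of deterministic policies for atomless uniformly absorbing models is due to Feinberg and Piunovskiy [6].

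The closest arguments are those of Dufour and Prieto-Rumeau [3] and of López-Caro, Jonsson and Calvo-Fullana [14], both in discrete time. They study extreme points under finitely many constraints, perturb a policy at a single stage, and obtain deterministic policies in the atomless case. Both pass through finitely supported ("chattering") policies, which are not needed here. In continuous time, Feinberg [4] obtained nonrandomized switching policies for constrained discounted problems. None of these results is used below. We are not aware of an earlier statement of the deterministic conclusion for the model of [9].

Section 2 sets up the problem, and Section 3 contains the assumptions and Dynkin's formula. The two steps are carried out in Sections 4 and 5. Section 6 concludes.

## 2 Optimal control problem

The model is that of [9]. It has the following elements.

(a) The state space $S$ and the action space $A$ are nonempty Borel spaces.

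(b) The set $A(t,x)\subseteq A$ contains the actions available at time $t$ in state $x$. The set $\mathbb K=\{(t,x,a):t\ge0,\ x\in S,\ a\in A(t,x)\}$ is Borel and contains the graph of a Borel map $f_0:[0,\infty)\times S\to A$.

(c) The transition rates are $q(dy|t,x,a)=\tilde q(dy|t,x,a)-q(t,x,a)\delta_x(dy)$. Here $\tilde q$ is a nonnegative kernel on $S$ given $\mathbb K$, with no mass at $x$ and with total mass $q(t,x,a)$. We assume $q^*(x):=\sup_{t\ge0,\,a\in A(t,x)}q(t,x,a)<\infty$.

(d) For $0\le k\le N$, $r_k$ and $g_k$ are real Borel functions on $\mathbb K$ and $S$, respectively.

Fix a horizon $T\in(0,\infty)$ and an initial distribution $\gamma$. Put
$$Z=[0,T]\times S,\qquad K=\{(t,x,a)\in\mathbb K:t\le T\}.$$

Let $(T_n,X_n)_{n\ge0}$ be the canonical marked point process, with $T_0=0$ and $T_\infty=\lim_nT_n$. The state $\xi_t$ equals $X_n$ on $[T_n,T_{n+1})$, and is a cemetery point from $T_\infty$ on.

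**Definition 2.1.** A *policy* $\pi$ is a predictable stochastic kernel $\pi_t(da)$ concentrated on $A(t,\xi_{t-})$. It is *Markov* if $\pi_t(da)=\phi(da|t,\xi_{t-})$ for a Borel stochastic kernel $\phi$ with $\phi(A(t,x)|t,x)\equiv1$. It is *deterministic Markov* if moreover $\phi(\cdot|t,x)=\delta_{f(t,x)}$ for a Borel map $f$. Such policies are denoted by $\phi$ and $f$, and $\Pi$ is the set of all policies.

The law $P^\pi_\gamma$ of the process is defined by its initial distribution and its compensator [12]. That is, $X_0$ has law $\gamma$, and for every nonnegative predictable $G(s,y)$,
$$\mathbb E^\pi_\gamma\sum_{n\ge1:\,T_n<\infty}G(T_n,X_n)=\mathbb E^\pi_\gamma\int_0^{T_\infty}\!\!\int_A\int_S G(s,y)\,\tilde q(dy|s,\xi_s,a)\,\pi_s(da)\,ds.\tag{2.1}$$
We have written $\xi_s$ for $\xi_{s-}$, as the two agree for almost every $s$. The identity extends to signed $G$ when it is finite for $|G|$.

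The *performance vector* $V(\pi)\in\mathbb R^{N+1}$ has components
$$V_k(\pi)=\mathbb E^\pi_\gamma\Big[\int_0^T\!\!\int_A r_k(t,\xi_t,a)\,\pi_t(da)\,dt+g_k(\xi_T)\Big],\qquad 0\le k\le N.$$
Put $\mathcal U=\{V(\pi):\pi\in\Pi\}$. Given constants $d_1,\dots,d_N$, the problem is:
$$\text{maximize }V_0(\pi)\text{ over }\pi\in\Pi,\quad\text{subject to }V_k(\pi)\le d_k,\ \ 1\le k\le N.\tag{2.2}$$
It is *feasible* if some policy satisfies the constraints. A policy that solves it is *optimal*.

## 3 Preliminaries

**Assumption 3.1.** There are a continuous function $\lambda\ge1$ on $S$, a real Borel function $W\ge\lambda$ on $S$, and a constant $c\ge0$ such that the following hold.

(i) On $K$, the functions $q(t,x,a)$, $|r_k(t,x,a)|$ and $|g_k(x)|$ are at most $\lambda(x)$.

(ii) $\int_SW(y)\,q(dy|t,x,a)\le cW(x)$ on $K$, and $\int_SW\,d\gamma<\infty$.

(iii) For each $\varepsilon>0$ there is a compact set $K_\varepsilon\subseteq K$ such that $\lambda(x)\le\varepsilon W(x)$ for all $(t,x,a)\in K\setminus K_\varepsilon$.

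(iv) The functions $r_k$ are continuous on $K$, the functions $g_k$ are continuous on $S$, and $\int_Sg(y)\,\tilde q(dy|t,x,a)$ is continuous on $K$ for every $g\in C_b(S)$.

**Remark 3.1.** The hypotheses of [9, Theorem 5.2] imply Assumption 3.1. Indeed, Assumptions 3.1, 3.2 and 4.1(ii) of [9] provide continuous functions $\omega,\omega'\ge1$, constants $M,M',c',b'$ and compact sets $K_m\subseteq K$ with
$$q^*,|r_k|,|g_k|\le M\omega,\qquad \omega\le M'\omega',\qquad \int_S\omega'\,dq\le c'\omega'+b',$$
$$\int_S\omega'\,d\gamma<\infty,\qquad \lim_{m\to\infty}\ \inf_{K\setminus K_m}\omega'/\omega=\infty.$$
We may take $M\ge1$. Then (i)–(iii) hold with $\lambda=M\omega$, $W=MM'\omega'$ and $c=c'+b'$.

Condition (iv) is part of Assumptions 4.1(i) and 5.1 of [9]. (Continuity of $g_k$ on $K$ and on $S$ are equivalent there, since the points of $K$ over a convergent sequence of states lie in one $K_m$.) We do not need the drift condition on $\omega$, the setwise continuity of $\tilde q$ in the action, the continuity of $\int\omega\,d\tilde q$, or either alternative (i) or (ii) in Assumption 5.1 of [9].

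We use four textbook facts.

- *Disintegration* [1, Proposition 7.27]. A finite measure on a product of two Borel spaces is the product of its first marginal and a Borel stochastic kernel.
- *Continuity of integrals* [1, Proposition 7.30]. On Borel spaces, if $p(dy|z)$ is a weakly continuous stochastic kernel and $\psi$ is bounded and continuous, then $\int\psi(z,y)\,p(dy|z)$ is continuous in $z$.
- *Prokhorov's theorem* [2, Section 8.6]. A uniformly tight family of measures with bounded masses on a separable metrizable space is relatively compact in the weak topology.
- *The Krein–Milman theorem* [18, Theorem 3.23]. A nonempty compact convex set in a Hausdorff locally convex space has an extreme point.

Call a Borel function $\psi$ on $Z$ a *test function* if $\psi(t,x)=\psi(0,x)+\int_0^t\psi'(s,x)\,ds$ for some Borel $\psi'$. Write
$$\mathcal A\psi(t,x,a)=\psi'(t,x)+\int_S\psi(t,y)\,q(dy|t,x,a).$$
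The next lemma is standard (compare [16]), and we include its proof.

**Lemma 3.1.** Under Assumption 3.1, the following hold for every $\pi\in\Pi$.

(a) $T_\infty>T$ almost surely, and $\mathbb E^\pi_\gamma W(\xi_t)\le C:=e^{cT}\int_SW\,d\gamma$ for all $t\le T$.

(b) If $\psi$ is a test function with $\psi$ and $\psi'/\lambda$ bounded, then Dynkin's formula
$$\mathbb E^\pi_\gamma\psi(\tau,\xi_\tau)=\int_S\psi(0,x)\,\gamma(dx)+\mathbb E^\pi_\gamma\int_0^\tau\!\!\int_A\mathcal A\psi(s,\xi_s,a)\,\pi_s(da)\,ds\tag{3.1}$$
holds with $\tau=T$.

*Proof.* First let $\tau\le T$ be a stopping time and $\psi$ a test function such that $\psi(0,\cdot)$ is $\gamma$-integrable and
$$\mathbb E^\pi_\gamma\int_0^{\tau\wedge T_\infty}\!\!\int_A\Big[|\psi'(s,\xi_s)|+\int_S\big(1+|\psi(s,y)-\psi(s,\xi_s)|\big)\tilde q(dy|s,\xi_s,a)\Big]\pi_s(da)\,ds<\infty.\tag{3.2}$$
By (2.1), the number of jumps in $(0,\tau]$ has finite mean. So almost surely $\tau<T_\infty$ and
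$$\psi(\tau,\xi_\tau)=\psi(0,\xi_0)+\int_0^\tau\psi'(s,\xi_s)\,ds+\sum_{n\ge1:\,T_n\le\tau}\big[\psi(T_n,X_n)-\psi(T_n,X_{n-1})\big].$$
Taking expectations and applying (2.1) to $G=\mathbf 1_{\{s\le\tau\}}[\psi(s,y)-\psi(s,\xi_{s-})]$ gives (3.1).

(a) Let $\sigma_n$ be the first $T_j$, $j\ge0$, with $W(X_j)>n$, or $\infty$ if there is none. Take $\tau=t\wedge\sigma_n$ and $\psi(s,x)=e^{-cs}W(x)$. Before $\tau\wedge T_\infty$ we have $q(s,\xi_s,a)\le W(\xi_s)\le n$ and $\int W\,d\tilde q\le(c+n)n$, so (3.2) holds. Since $\mathcal A\psi\le0$, we obtain
$$t\wedge\sigma_n<T_\infty\ \text{ a.s.},\qquad \mathbb E^\pi_\gamma W(\xi_{t\wedge\sigma_n})\le C.$$
Hence $P^\pi_\gamma(\sigma_n\le t)\le C/n$. As $\sigma_n$ is nondecreasing, almost surely $t\wedge\sigma_n=t$ for all large $n$. Thus $t<T_\infty$ almost surely, and Fatou's lemma gives the bound.

(b) The bracket in (3.2) is at most a constant times $\lambda(\xi_s)\le W(\xi_s)$. So (3.2) holds with $\tau=T$, by (a). □

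In particular, all performance vectors are finite.

## 4 Occupation measures

**Definition 4.1.** The *occupation measure* of $\pi$ and its *weighted* version are the measures on $K$ given by
$$\eta^\pi(dt,dx,da)=\mathbb E^\pi_\gamma\big[\mathbf 1_{\{\xi_t\in dx\}}\pi_t(da)\big]dt,\qquad \mu^\pi=\lambda(x)\,\eta^\pi.$$

By Lemma 3.1(a),
$$\mu^\pi(K)\le\int_K\frac W\lambda\,d\mu^\pi\le CT.\tag{4.1}$$

By Assumption 3.1(i),
$$p(dy|t,x,a)=\delta_x(dy)+\frac{q(dy|t,x,a)}{\lambda(x)}$$
is a stochastic kernel. Define a measure $\alpha$ on $Z$ and a kernel $R$ on $Z$ given $K$ by
$$\alpha(ds,dy)=\lambda(y)e^{-\lambda(y)s}\,ds\,\gamma(dy),$$
$$R(ds,dy|t,x,a)=\mathbf 1_{\{s>t\}}\lambda(y)e^{-\lambda(y)(s-t)}\,ds\,p(dy|t,x,a).$$
One may think of a clock that rings at rate $\lambda(y)$ in state $y$, with the state updated by $p$ at each ring. The next ring may come after time $T$, and indeed
$$R(Z|t,x,a)=\int_S\big(1-e^{-\lambda(y)(T-t)}\big)\,p(dy|t,x,a)<1.\tag{4.2}$$

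For a finite signed measure $\mu$ on $K$, let $\bar\mu$ be its marginal on $Z$, and let $\mu R=\int_KR(\cdot|t,x,a)\,d\mu$. Define
$$\mathcal L=\{\mu:\ \mu\text{ is a finite nonnegative measure on }K\text{ and }\bar\mu=\alpha+\mu R\}.$$
For a Markov policy $\phi$ and a measure or kernel $m$ on $Z$, write $m\phi$ for $m(dt,dx)\phi(da|t,x)$. Thus $Q_\phi:=R\phi$ is a kernel on $K$ given $K$.

**Theorem 4.1.** Under Assumption 3.1, the following hold.

(a) $\mu^\pi\in\mathcal L$ for every $\pi\in\Pi$.

(b) Every $\mu\in\mathcal L$ has the form $\mu=\bar\mu\phi$ for a Markov policy $\phi$. For any such $\phi$,
$$\mu=\sum_{n\ge0}(\alpha\phi)Q_\phi^n=\mu^\phi.\tag{4.3}$$

*Proof.* (a) For a bounded Borel function $h$ on $Z$, put
$$\psi_h(t,x)=\int_t^T\lambda(x)e^{-\lambda(x)(s-t)}h(s,x)\,ds.$$
By the definitions of $\alpha$ and $R$,
$$\int_Zh\,d\alpha=\int_S\psi_h(0,x)\,\gamma(dx),\qquad Rh(t,x,a)=\int_S\psi_h(t,y)\,p(dy|t,x,a).\tag{4.4}$$
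The function $\psi_h$ is bounded, vanishes at $t=T$, and has $\psi_h'=\lambda(\psi_h-h)$. Therefore
$$\mathcal A\psi_h=\lambda(\psi_h-h)+\lambda(Rh-\psi_h)=\lambda(Rh-h).$$
Lemma 3.1(b) now reads $0=\int_Zh\,d\alpha+\int_K(Rh-h)\,d\mu^\pi$. Together with (4.1), this says that $\mu^\pi\in\mathcal L$.

(b) Disintegrate $\mu$ as $\bar\mu\phi$. Replace $\phi$ by $\delta_{f_0}$ for $t>T$ and on the $\bar\mu$-null Borel set where $\phi(A(t,x)|t,x)<1$. This gives a Markov policy.

For any such $\phi$ we have $\mu=\alpha\phi+\mu Q_\phi$. Iterating shows that $\mu$ dominates the series in (4.3), which solves the same equation. Their difference $\rho$ is a finite nonnegative measure with $\rho=\rho Q_\phi$. Comparing total masses gives $\int_K\big(1-R(Z|\cdot)\big)\,d\rho=0$, so $\rho=0$ by (4.2).

Finally, $\mu^\phi\in\mathcal L$ by (a), and $\mu^\phi=\bar\mu^\phi\phi$ by definition. So $\mu^\phi$ equals the same series. □

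Thus $\mathcal L=\{\mu^\pi:\pi\in\Pi\}$, and every occupation measure comes from a Markov policy; see [5] for a more general result of this kind. We give the finite signed measures on $K$ the weak topology induced by $C_b(K)$, which is Hausdorff and locally convex.

**Theorem 4.2.** Under Assumption 3.1, $\mathcal L$ is nonempty, convex and compact. There is a continuous affine map $F:\mathcal L\to\mathbb R^{N+1}$ with $F(\mu^\pi)=V(\pi)$ for all $\pi\in\Pi$.

*Proof.* The set $\mathcal L$ contains $\mu^{f_0}$ and is clearly convex. By (4.1) and Assumption 3.1(iii), each $\mu\in\mathcal L$ satisfies $\mu(K)\le CT$ and $\mu(K\setminus K_\varepsilon)\le\varepsilon CT$. So $\mathcal L$ is relatively compact by Prokhorov's theorem.

If $h\in C_b(Z)$, then $\psi_h\in C_b(Z)$ by dominated convergence. The kernel $p$ is weakly continuous by Assumption 3.1(iv), so $Rh\in C_b(K)$ by (4.4). The conditions $\int_K(h-Rh)\,d\mu=\int_Zh\,d\alpha$, for $h\in C_b(Z)$, define $\mathcal L$ among the finite nonnegative measures. Hence $\mathcal L$ is closed, and therefore compact.

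The running part of $V_k(\pi)$ is $\int_K(r_k/\lambda)\,d\mu^\pi$, and $r_k/\lambda\in C_b(K)$. For the terminal part, first take $g\in C_b(S)$. Lemma 3.1(b) gives
$$\mathbb E^\pi_\gamma g(\xi_T)=\int_Sg\,d\gamma+\int_K\Big[\int_Sg(y)\,p(dy|t,x,a)-g(x)\Big]d\mu^\pi,$$
which is a continuous affine function of $\mu^\pi$.

Now fix $\varepsilon>0$. Let $n$ bound $|g_k|$ on the projection of $K_\varepsilon$ to $S$, and put $g=\max(-n,\min(g_k,n))$. Then $g=g_k$ on that projection, and $|g_k-g|\le\lambda\le\varepsilon W$ off it. By Lemma 3.1(a),
$$\big|\mathbb E^\pi_\gamma g_k(\xi_T)-\mathbb E^\pi_\gamma g(\xi_T)\big|\le\varepsilon C\qquad\text{for all }\pi\in\Pi.$$
Thus $\mathbb E^\pi_\gamma g_k(\xi_T)$ is a uniform limit of continuous affine functions of $\mu^\pi$, and so is itself such a function. □

## 5 Existence of optimal policies

As in [9, Definition 5.1], a policy $\pi$ is a *mixture* of $N+1$ deterministic Markov policies if $\eta^\pi$ is a convex combination of their occupation measures. Zero weights are allowed.

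**Lemma 5.1.** Suppose that Assumption 3.1 holds, and let $v\in\mathcal U$. Every extreme point $\mu$ of $\mathcal L_v:=F^{-1}(v)$ equals $\mu^f$ for some deterministic Markov policy $f$.

*Proof.* By Theorem 4.1(b), $\mu=\bar\mu\phi=\mu^\phi$ for a Markov policy $\phi$. Put $Q=Q_\phi$ and $\mu_n=(\alpha\phi)Q^n$. Then $\mu=\sum_n\mu_n$ and $\mu_n=\bar\mu_n\phi$.

Choose a Borel injection $\iota:A\to[0,1]$, for example $\iota=\sum_{i\ge1}3^{-i}\mathbf 1_{O_i}$ for a countable base $(O_i)$ of $A$. Set
$$u(t,x,a)=\iota(a)-\int_A\iota(b)\,\phi(db|t,x).$$
Then $|u|\le1$ and $\int_Au(t,x,a)\,\phi(da|t,x)=0$. We fix $n$ and show that $u=0$ $\mu_n$-almost everywhere.

Let $B$ be the set of real polynomials $\beta(t)$ of degree at most $N+1$ with $|\beta|\le1$ on $[0,T]$. It is the unit ball of a space of dimension $N+2$. For $\beta\in B$, let $\beta u\mu_n$ be the signed measure with density $\beta(t)u(t,x,a)$ with respect to $\mu_n$, and put
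$$\nu_\beta=\sum_{j\ge0}(\beta u\mu_n)Q^j.$$
The $j$th term is dominated in absolute value by $\mu_{n+j}$. So the series converges in total variation, and
$$|\nu_\beta|\le\mu,\qquad \nu_\beta=\beta u\mu_n+\nu_\beta Q.\tag{5.1}$$
The measure $\beta u\mu_n$ has zero marginal on $Z$, because $u$ has mean zero under $\phi$. Taking marginals in (5.1) therefore gives $\bar\nu_\beta=\nu_\beta R$. Hence $\mu+\nu_\beta\in\mathcal L$ for every $\beta\in B$.

The map $\beta\mapsto F(\mu+\nu_\beta)-v$ is affine on $B$ and vanishes at $0$. It is thus the restriction of a linear map from a space of dimension $N+2$ to $\mathbb R^{N+1}$, so it vanishes at $\pm\beta$ for some nonzero $\beta\in B$. Then $\mu\pm\nu_\beta\in\mathcal L_v$, and extremality forces $\nu_\beta=0$. By (5.1), $\beta u\mu_n=0$. But $\beta$ has finitely many zeros, and $\mu_n\le\mu^\phi$ gives no mass to any single time. So $u=0$ $\mu_n$-almost everywhere.

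Summing over $n$, we find that the Borel set
$$D=\Big\{(t,x)\in Z:\int_A|u(t,x,a)|\,\phi(da|t,x)=0\Big\}$$
has full $\bar\mu$-measure. For $(t,x)\in D$, the injection $\iota$ is $\phi(\cdot|t,x)$-almost surely constant. Hence $\phi(\cdot|t,x)=\delta_{f(t,x)}$ for a point $f(t,x)\in A(t,x)$. The map $f$ is Borel on $D$, since $f(t,x)\in\Gamma$ if and only if $\phi(\Gamma|t,x)=1$. Put $f=f_0$ off $D$. Then $\mu=\bar\mu\delta_f$, and Theorem 4.1(b) gives $\mu=\mu^f$. □

**Theorem 5.1.** Suppose that Assumption 3.1 holds, as it does under the hypotheses of [9, Theorem 5.2].

(a) The set $\mathcal U$ is nonempty, compact and convex. In particular, it has an extreme point.

(b) Every point of $\mathcal U$, and in particular every extreme point, equals $V(f)$ for some deterministic Markov policy $f$.

(c) If problem (2.2) is feasible, it has an optimal deterministic Markov policy. In particular, it has an optimal Markov policy that is a mixture of $N+1$ deterministic Markov policies.

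*Proof.* (a) By Theorems 4.1 and 4.2, $\mathcal U=F(\mathcal L)$ is a continuous affine image of a nonempty compact convex set. It has an extreme point by the Krein–Milman theorem.

(b) For $v\in\mathcal U$, the set $\mathcal L_v$ is nonempty, compact and convex, so it too has an extreme point. By Lemma 5.1, this point is some $\mu^f$, and $V(f)=F(\mu^f)=v$.

(c) The coordinate $v_0$ attains its maximum on the nonempty compact set $\{v\in\mathcal U:v_k\le d_k,\ 1\le k\le N\}$. By (b), a maximizer equals $V(f)$ for some $f$, and this $f$ is optimal. It is a mixture with all the weight on $f$ itself. □

## 6 Conclusion

Under Assumption 3.1, the finite-horizon mixture theorem of [9] follows from one linear equation for occupation measures and one dimension count, and a single deterministic Markov policy attains any given performance vector. That policy may depend on time and on the initial distribution. It reproduces the $N+1$ criteria of a given policy, though in general not its occupation measure. Mixing can be avoided because occupation measures give no mass to a single time.
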